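# Making AI Forget Costs a Square Root: The Price of Data Deletion in Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A deletion request can force a model to be retrained for two reasons: the model may have become inaccurate, or it may still be accurate but reveal the deleted data. We ask how much retraining is due to the second reason alone, in the online setting of Ginart, Guan, Valiant and Zou, where $m$ requests arrive in random order. Consider any learning task with $b$-bit models, and suppose that $\mathrm{OPT}$ model changes suffice when nothing has to be forgotten. We prove that exact deletion is possible with $O(\sqrt{mb(\mathrm{OPT}+1)})$ changes, and that deletion up to a likelihood ratio $e^\eta$ is possible with $O((1+b/\eta)(\mathrm{OPT}+1))$ changes. The smaller of these bounds is optimal up to a constant factor, already for maintaining one centroid. The general learners are information-theoretic. For statistical-query algorithms we give an efficient counterpart, which at any constant $\eta>0$ quadruples the deletion efficiency exponent originally stated for quantized $k$-means.

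## 1 Introduction

Suppose a biobank with $n$ participants publishes the frequency of a trait to within $\epsilon$, and participants withdraw in random order. Compare two curators.

> **The lazy curator** publishes the true frequency and leaves it in place until it is off by $\epsilon$. The frequency performs a random walk with steps of size about $1/n$, so the number is revised once every $(\epsilon n)^2$ withdrawals or so.
>
> **The quantizing curator** publishes the frequency rounded to a randomly shifted $\epsilon$-grid, in the manner of Q-$k$-means [1]. The number is revised once every $\epsilon n$ withdrawals or so.

For $\epsilon n=100$, the second curator does about a hundred times more work. The first, however, has not forgotten: the published number and the remaining records together reveal the trait's frequency among those who recently left. Almost all of the second curator's work is spent on forgetting.

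This gap might come from the grid, and on harder tasks it might be much larger. *How many more retrainings does it take to forget than merely to stay accurate?*

To make the question concrete, we let a task be an arbitrary rule saying which models are acceptable for which datasets. We assume no convexity, stability or additive loss. There is then no evident reason for the two costs to be related. A curator who remembers can keep whichever acceptable model it happens to hold, while one who forgets must reach the same distribution along every route to the same dataset. Nevertheless, the quadratic gap above turns out to be the worst possible, up to the description length of the model.

Our contributions are as follows.

**(1)** For every task with finitely many models, we construct exact and approximate deletion schemes that compete, on every dataset, with the best curator who does not forget.

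**(2)** We prove a matching lower bound for centroids. Together these results determine the trade-off between retraining and leakage, with no logarithmic slack.

**(3)** We give an efficient approximate scheme for statistical-query algorithms, including Lloyd's algorithm. At constant leakage, its retraining rate is the square of the rate of quantization.

## 2 Related Works

**Deletion and Stability.** Cao and Yang [2] studied unlearning for algorithms in summation form. Ginart et al. [1] introduced the distributional definition, the random request stream and the one-sided relaxation used here. Ullah et al. [3] proposed charging one unit per model change, and showed that under this cost exact deletion amounts to total variation (TV) stability and maximal coupling. They and Ullah and Arora [4] built stable algorithms for convex optimization and adaptive linear queries. For linear queries of accuracy $\epsilon$, their retraining rate scales as $1/(\epsilon n)$. The lower bounds of [3] do not grow with the dimension. Pan et al. [5] treat $k$-means++ seeding. Each of these constructions uses the structure of its task.

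**Average Sensitivity.** An algorithm of low average sensitivity [6] can process a random-order stream with few changes of solution [7]. Our first theorem gives a converse. We know of no earlier converse for general tasks.

**Other Prices of Forgetting.** Buchbinder and Petrank [8] separate history-independent from ordinary data structures for particular comparison-based problems. Regehr, Kamath and Lowy [9] study the statistical price of unlearning when computation is free. Kaplan et al. [10] study its price in accuracy when differential privacy is also required. Quadratic overheads also occur in replicability [11, 12], where the resource is the number of i.i.d. samples.

**Borrowed Techniques.** We use the phase decomposition for uniform metrical task systems [13], floors on multiplicative weights [14, 15], perturbed leaders [16], and coupling by exponential races [17]. Our lower bound is a truncated, windowed form of the tracing attack [18]. Rounding with hysteresis is classical, and appears for example in robust streaming [19].

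## 3 Problem Formulation

A dataset $D$ is a finite set of indexed records, and $D_{-i}$ is $D$ without record $i$. All norms are Euclidean unless marked otherwise.

**Definition 3.1 (Task).** A task consists of a finite model set $\mathcal H$ and, for each dataset $D$, a nonempty set $V(D)\subseteq\mathcal H$ of *valid* models. We put $V(\emptyset)=\mathcal H$ and $b=\ln(2|\mathcal H|)$.

For instance, $V(D)$ could be the networks with 32-bit weights whose training loss is within 1% of the best.

**Definition 3.2 (Deletion Scheme).** A scheme consists of a randomized learner $A$ and an online update rule. Given $D_0$ and requests that leave datasets $D_1,D_2,\dots$, it produces models $h_0=A(D_0),h_1,h_2,\dots$ with $h_t\in V(D_t)$. It has *leakage* $\eta\ge0$ if, for every $D_0$, every fixed request sequence, every $t$ and every set $S$ of models,
$$\Pr[h_t\in S]\le e^{\eta}\Pr[A(D_t)\in S].$$

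Leakage $0$ is exact deletion. Positive leakage is the $\delta$-deletion inequality of [1, Appendix A.2] with $\delta=e^{-\eta}$, with two differences. We require one $\eta$ to cover the whole stream. We also impose the inequality on the model alone, so our lower bound allows arbitrary hidden memory. Our exact scheme uses no metadata, and our approximate schemes store no deleted records.

**The Cost of a Stream.** Correctness must hold for every request sequence. As in [1], cost is measured on $m\le n=|D_0|$ requests drawn uniformly without replacement. As in [3], a *retraining* is a step with $h_{t+1}\ne h_t$. We write $N$ for the expected number of retrainings.

**Curators Who Remember.** Fix $D_0$ and $m$. Let $\mathrm{OPT}_{\rm on}$ be the least expected number of changes of any online rule that keeps a valid model, with no deletion guarantee. Let $\mathrm{OPT}_{\rm off}$ be the same quantity for a rule that sees all requests in advance.

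**Remark 3.1.** Every scheme satisfies $N\ge\mathrm{OPT}_{\rm on}\ge\mathrm{OPT}_{\rm off}$, whatever notion of approximate unlearning it is designed for.

## 4 The Price of Forgetting

### 4.1 The Leave-One-Out Learner

Our learner prepares for a deletion by averaging what it would do after each possible deletion. It works with square roots of probabilities. To each dataset it assigns a nonnegative unit vector $a_D\in\mathbf R^{\mathcal H}$, and it samples from $P_D(h)=a_D(h)^2$.

> **Algorithm 1: Leave-one-out learner.** Let $\lambda=|\mathcal H|^{-1/2}$ and $a_\emptyset\equiv\lambda$. For nonempty $D$:
>
> 1. Set $\bar a_D=\frac1{|D|}\sum_i a_{D_{-i}}$.
> 2. Set $a_D(h)=0$ for $h\notin V(D)$.
> 3. Set $a_D(h)+\lambda=c_D\,(\bar a_D(h)+\lambda)$ for $h\in V(D)$, choosing $c_D\ge1$ so that $\|a_D\|=1$.
> 4. Return $h\sim P_D$.
>
> **Exact deletion of $i$.** Keep $h$ with probability $\min\{1,P_{D_{-i}}(h)/P_D(h)\}$. Otherwise draw a model with probability proportional to $(P_{D_{-i}}-P_D)_+$.

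The number $c_D$ exists and is unique, because the norm in step 3 is at most $1$ at $c_D=1$ and increases strictly to infinity. The learner depends only on the task. It knows neither $D_0$ nor $m$.

**Theorem 4.1.** *For every task, Algorithm 1 has leakage $0$, and for every $D_0$ and $m$,*
$$N\le2\sqrt{m\,b\,(\mathrm{OPT}_{\rm off}+1)}.$$

All proofs are in Appendix B. The idea is that $\ln c_D$ plays two roles. It bounds the mean squared movement of $a_D$ under one deletion. It is also the rate at which the shifted weight $a_D(h)+\lambda$ of *every* valid model decays in expectation. These weights cannot fall below $\lambda$, so the expected total decay is at most $b$ during a period in which some model stays valid.

By Remark 3.1, if any method of approximate unlearning changes its model at rate $r\ge1/m$, then exact deletion is possible at rate $O(\sqrt{br})$. Reversing time gives the converse to [7].

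**Corollary 4.1.1.** *Suppose some algorithm receives the $n$ records of $D_0$ in random order and keeps a valid model with $I$ expected changes. Then the average sensitivities $\frac1{|D|}\sum_i\mathrm{TV}(P_D,P_{D_{-i}})$, summed over the prefixes $D$ of the stream, have expectation at most $2\sqrt{nb(I+1)}$.*

### 4.2 Sticky Deletion

Exact deletion pays for every small fluctuation of $P_D$, including those that are soon reversed. To avoid this, we sample from $P_D$ by a race and give the current model a slight advantage.

> **Algorithm 2: Sticky deletion.**
>
> **Training.** Draw and store independent $E_h\sim\mathrm{Exp}(1)$ for $h\in\mathcal H$. Let $T_D=\min_h E_h/P_D(h)$, and call the minimizer the *leader* at $D$. Return the leader, which has law $P_D$.
>
> **Deletion leaving $D'$.** Keep $h$ if $E_h/P_{D'}(h)\le e^\eta\,T_{D'}$. Otherwise switch to the leader at $D'$.

**Theorem 4.2.** *For every task and $0<\eta\le1$, Algorithm 2 has leakage $\eta$, and for every $D_0$ and $m$,*
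$$N\le\frac{120\,b}{\eta}\,(\mathrm{OPT}_{\rm off}+1).$$
*After any fixed request sequence, its entire state $(h_t,E)$ is within TV distance $e^\eta-1$ of a freshly trained state.*

The factor depending on $m$ has disappeared. At constant leakage the scheme is $O(\log|\mathcal H|)$-competitive with hindsight. This is the order of the classical guarantee for online algorithms that need not forget at all [13].

With more leakage, a different learner approaches the best online curator.

**Proposition 4.3.** *For every task and $\eta\ge1$, there is a scheme with leakage $\eta$ such that $N\le(1+4b/\eta)(\mathrm{OPT}_{\rm on}+3)$ for every $D_0$ and $m$.*

### 4.3 A Matching Lower Bound for Centroids

In the *$\epsilon$-centroid problem*, records lie in the unit ball of $\mathbf R^d$, and $h\in\mathbf R^d$ is valid if it is within $\epsilon$ of the mean $\mu(D)$. This is $k$-means with $k=1$.

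**Theorem 4.4.** *There is an absolute constant $c>0$ such that the following holds. Let $n=2m$, $\ 1/n\le\epsilon\le c/\sqrt n$ and $0\le\eta\le d$. For every scheme with leakage $\eta$ for the $\epsilon$-centroid problem, some dataset of size $n$ has*
$$N=\Omega\!\left(m\cdot\min\left\{1,\ \frac{\sqrt d}{\epsilon n},\ \frac{d}{\eta\,(\epsilon n)^2}\right\}\right).$$
*The last term is omitted when $\eta=0$.*

A model that survives a window of deletions errs slightly toward the points just deleted. A fresh model cannot, since it never saw them. The proof finds the window length at which this bias exceeds what leakage $\eta$ can explain.

**Corollary 4.4.1.** *In this parameter range, Theorem 4.4 is tight. Moreover, its lower bound holds for a finite task with $b\le4d$ on which $\mathrm{OPT}_{\rm on}\le6m/(\epsilon n)^2$ for every dataset of size $n$.*

Thus, among tasks with $b=O(d)$ and $\mathrm{OPT}_{\rm on}=O(R)$, the worst-case cost of leakage $\eta\in[0,d]$ is
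$$\Theta\Big(\min\big\{m,\ \sqrt{m\,d\,R},\ d\,R/\eta\big\}\Big),$$
for every $R$ between a large constant and $m$. Leakage buys nothing until $\eta\approx\sqrt{dR/m}$. From there on, the product of leakage and retrainings stays of order $dR$.

## 5 Case Study: Sticky Q-$k$-Means

The learners above recurse over all subsets of the data. For algorithms built from averages, stickiness can be implemented directly.

Consider an algorithm that makes $q$ adaptive queries. Query $j$ asks for the mean over $D$ of a function with values in $[0,1]$, chosen from the earlier answers. Let $y_j$ be this mean divided by $\epsilon$.

> **Algorithm 3: Sticky quantization.** Let $w=\eta/(3q)$.
>
> **Training.** Draw independent dithers $\theta_j$, each the sum of a $\mathrm{Unif}[-\frac12,\frac12]$ variable and an independent standard Laplace variable. Answer query $j$ with $\epsilon z_j$, where $z_j$ is the integer nearest to $y_j+\theta_j$. Store $\theta_j$, $y_j$ and $z_j$.
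>
> **Deletion.** Update each $y_j$ by evaluating query $j$ on the deleted record. If $|y_j+\theta_j-z_j|>\frac12+w$ for some $j$, rerun training from the first such $j$, with the same dithers.

**Theorem 5.1.** *For $0<\eta\le1$, Algorithm 3 satisfies the inequality of Definition 3.2 for the vector of answers. Answer $j$ is always within $\epsilon(|\theta_j|+1)$ of the current mean. For $m\le n/2$, the expected number of reruns is at most*
$$\frac{3q^2m}{2\eta\,(\epsilon n)^2}.$$

On $[0,1]^d$, $T$ iterations of Lloyd's algorithm use $q=kT(d+1)$ queries, namely the mass and the coordinate sums of each cluster. We take their ratios as centroids and clip them to the cube, keeping the old centroid if the estimated mass is not positive. Clusters holding a constant fraction of the data then have expected error $O(\epsilon)$ per coordinate. With $k$-means++ seeding, we call this *sticky Q-$k$-means*.

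An algorithm is $\alpha$-deletion efficient [1] if training and $m=\Theta(n^\alpha)$ deletions take total time $O(n)$, where $0<\alpha<1$.

**Corollary 5.1.1.** *Fix $k,T,d$ and $\eta\in(0,1]$, and let $\epsilon=\Theta(n^{-\beta})$. Sticky Q-$k$-means has leakage $\eta$ and is $\alpha$-deletion efficient in expectation whenever $\alpha\le2(1-\beta)$.*

The range stated in [1] is $\alpha\le(1-\beta)/2$. Exact methods with retraining rate of order $1/(\epsilon n)$, such as [4], give $\alpha\le1-\beta$. At the sampling accuracy $\epsilon=n^{-1/2}$, sticky Q-$k$-means deletes half of the data with $O(1)$ expected reruns.

## 6 Discussion

**Retrainings and Running Time.** Section 4 counts model changes. Its upper bounds do not give fast algorithms. Its lower bound limits running time only when changing the model is expensive, for instance when further computation is built on it. It remains open which efficiently solvable tasks admit efficient versions of Theorem 4.1.

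**Adversarial Requests.** Our correctness guarantees hold for every fixed request sequence, but our cost bounds use the random order. We make no claim about requests chosen after seeing the model.

**Repeated Observation.** Like the definition in [1], ours concerns the model at a single time. It does not protect against an observer who compares successive releases; see [10].

## 7 Conclusion

We separated the cost of forgetting from the cost of staying accurate. Under random requests, exact deletion turns a retraining rate $r$ into $O(\sqrt{br})$, and leakage $\eta\le b$ turns it into $O(br/\eta)$. These bounds hold for every finite task, and a single centroid is already a worst case.

## A Supplementary Materials

Algorithm 3 reuses its dithers when it retrains, and this detail matters. Read literally, the deletion operation of [1, Algorithm 5] draws new phases when verification fails. That version is not exact.

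To see this, take $k=d=T=1$, $\epsilon=1/10$ and a large dataset with equally many zeros and ones, and delete a one. Let $B$ be the set of phases for which verification fails, and let $p\in(0,1)$ be its probability. A fresh run has its phase in $B$ with probability $p$. After the deletion operation, the phase is in $B$ only if the operation retrained and then drew a phase in $B$. This has probability $p\cdot\Pr[\text{retrain}]<p$. The output centroid determines the phase, so the two model distributions differ.

## B Mathematical Details

A subscript $t$ abbreviates $D_t$. We write $\mathcal F_t$ for the $\sigma$-field of the first $t$ requests and $\mathbf E_i$ for the average over $i\in D$. Sums over $t$ run from $0$ to $m-1$.

### B.1 Proof of Theorem 4.1

**Lemma B.1.** *For nonempty $D$, we have $a_D\ge\bar a_D$ on $V(D)$, and*
$$\mathbf E_i\|a_D-a_{D_{-i}}\|^2=2\langle a_D,a_D-\bar a_D\rangle\le4\ln c_D.$$

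*Proof.* The equality holds because $a_D$ and each $a_{D_{-i}}$ are unit vectors. On $V(D)$, step 3 gives $a_D-\bar a_D=(1-1/c_D)(a_D+\lambda)\ge0$. Since $a_D$ vanishes elsewhere and $\lambda\|a_D\|_1\le1$,
$$\langle a_D,a_D-\bar a_D\rangle=(1-1/c_D)(1+\lambda\|a_D\|_1)\le2\ln c_D.\qquad\square$$

**Lemma B.2.** $\ \sum_t\mathbf E\|a_t-a_{t+1}\|^2\le4b\,(\mathrm{OPT}_{\rm off}+1)$.

*Proof.* By Lemma B.1, it suffices to show that $\mathbf E\sum_t\ln c_t\le b(\mathrm{OPT}_{\rm off}+1)$.

Let $\sigma_0=0$. Let $\sigma_{j+1}$ be the first $t$ with $\bigcap_{s=\sigma_j}^{t}V(D_s)=\emptyset$, or $m$ if there is no such $t\le m$. These are stopping times. If $\sigma_{j+1}<m$, every valid sequence of models changes between times $\sigma_j$ and $\sigma_{j+1}$. Hence the expected number of $j$ with $\sigma_j<m$ is at most $\mathrm{OPT}_{\rm off}+1$.

Put $x_t(h)=1+a_t(h)/\lambda$. Then $x_t(h)\ge1$ and $\sum_hx_t(h)\le2|\mathcal H|$. By step 3,
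$$\mathbf E[c_t\,x_{t+1}(h)\mid\mathcal F_t]=x_t(h)\qquad\text{whenever }h\in V(D_t).$$

Fix $j$ and condition on $\mathcal F_{\sigma_j}$, with $\sigma_j<m$. Let $\tau_h$ be the first $t\ge\sigma_j$ at which $h$ is invalid, capped at $m$. By optional stopping,
$$Z_h=x_{\tau_h}(h)\prod_{\sigma_j\le t<\tau_h}c_t$$
has conditional mean $x_{\sigma_j}(h)$. Since $\max_h\tau_h=\sigma_{j+1}$, we have
$$\prod_{\sigma_j\le t<\sigma_{j+1}}c_t\le\sum_hZ_h.$$
By Jensen's inequality, the conditional mean of $\sum_{\sigma_j\le t<\sigma_{j+1}}\ln c_t$ is at most $\ln(2|\mathcal H|)=b$. Summing over $j$ finishes the proof. $\square$

*Proof of Theorem 4.1 (Correctness).* The law $P_D$ is supported on $V(D)$. If $h\sim P_D$, the deletion step keeps mass $\min(P_D,P_{D_{-i}})$ and adds mass $(P_{D_{-i}}-P_D)_+$. Its output therefore has law $P_{D_{-i}}$. Induct on the requests.

*(Retrainings).* Given the requests, step $t$ changes the model with probability
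$$\mathrm{TV}(P_t,P_{t+1})\le\tfrac12\|a_t-a_{t+1}\|\,\|a_t+a_{t+1}\|\le\|a_t-a_{t+1}\|.$$
Sum over $t$, then apply Cauchy–Schwarz and Lemma B.2. $\square$

*Proof of Corollary 4.1.1.* A random insertion order read backward is a random deletion order, so $\mathrm{OPT}_{\rm off}\le I$ for $m=n$. The expectation in question is $\sum_t\mathbf E\,\mathrm{TV}(P_t,P_{t+1})=N$. $\square$

### B.2 Proof of Theorem 4.2

Fix datasets $D,D'$ with laws $P,P'$ and race times $T,T'$. Let $K_h$ be the event $E_h/P(h)\le e^\eta T$.

**Lemma B.3.** *We have $\Pr[K_h]\le e^\eta P(h)$. If $P'(h)<P(h)/4$, then also*
$$\mathbf E\big[\mathbf 1_{K_h}\,(\ln(T'/T))_+\big]\le2e^\eta P(h).$$

*Proof.* We may assume $P(h)>0$. Put $v=e^{-\eta}E_h/P(h)$. Then $K_h$ says that $E_g\ge vP(g)$ for all $g\ne h$. The density of $v$ restricted to $K_h$ is thus
$$e^\eta P(h)\,e^{-e^\eta P(h)v}\,e^{-(1-P(h))v}\le e^\eta P(h)\,e^{-v}.$$
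Integrating gives the first claim.

For the second claim, condition on $v$ and $K_h$. Then $T\ge v$, and the variables $E_g-vP(g)$ for $g\ne h$ are independent $\mathrm{Exp}(1)$. The set $\Gamma=\{g:P'(g)>0,\ P(g)\le2P'(g)\}$ excludes $h$ and has $P'(\Gamma)\ge\frac12$. We have
$$T'\le2v+\min_{g\in\Gamma}\frac{E_g-vP(g)}{P'(g)},$$
and the minimum has mean at most $2$. By Jensen's inequality, the conditional mean of $(\ln(T'/T))_+$ is at most $\ln(2+2/v)$. Finally, writing $\ln(2+2/v)=\ln2+\ln(1+v)-\ln v$,
$$\int_0^\infty e^{-v}\ln(2+2/v)\,dv\le2\ln2+\gamma<2,$$
where $\gamma<0.58$ is Euler's constant. $\square$

*Proof of Theorem 4.2 (Correctness).* Fix the requests. If $h_t=h$, then $K_h$ holds at $D_t$. Hence $h_t$ is valid and
$$\Pr[h_t=h\mid\text{requests}]\le e^\eta P_t(h).\tag{1}$$
The leader always satisfies its own event $K_h$, so the probability that some other model does is at most $\sum_h\Pr[K_h]-1\le e^\eta-1$. Outside this event, the state equals that of fresh training with the same $E$.

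*(Retrainings).* Define
$$\Phi_t=\ln\frac{E_{h_t}}{P_t(h_t)\,T_t}\in[0,\eta],\qquad \xi=\frac{a_{t+1}(h_t)}{a_t(h_t)},\qquad\Lambda=\ln\frac{T_{t+1}}{T_t}.$$
The update rule says that
$$\Phi_{t+1}+\eta\,\mathbf 1[h_{t+1}\ne h_t]=\min\{\eta,\ \Phi_t-\Lambda-2\ln\xi\}.$$
We claim that the right side is at most
$$\Phi_t-\Lambda+2(1-\xi)+2(1-\xi)^2+\mathbf 1[\xi<\tfrac12]\,\Lambda_+.\tag{2}$$
For $\xi\ge\frac12$, this follows from $-\ln\xi\le(1-\xi)+(1-\xi)^2$. For $\xi<\frac12$, expression (2) is at least $2(1-\xi)>1\ge\eta$.

Let $s_t=\mathbf E\|a_t-a_{t+1}\|^2$. We take expectations of the terms in (2).

- Given the requests, $T_t$ and $T_{t+1}$ are both $\mathrm{Exp}(1)$, so $\mathbf E\Lambda=0$.
- Given $\mathcal F_t$ and $h_t$, the mean of $1-\xi$ is $(a_t(h_t)-\bar a_t(h_t))/a_t(h_t)\ge0$. By (1) and Lemma B.1, $2\mathbf E(1-\xi)\le2e^\eta\,\mathbf E\langle a_t,a_t-\bar a_t\rangle=e^\eta s_t$.
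- By (1), $2\mathbf E(1-\xi)^2\le2e^\eta s_t$.
- If $a_{t+1}(h)<a_t(h)/2$, then $P_t(h)\le4(a_t(h)-a_{t+1}(h))^2$. Summing Lemma B.3 over such $h$ bounds the mean of the last term by $8e^\eta s_t$.

Since $\Phi_0=0\le\Phi_m$, telescoping and Lemma B.2 give
$$\eta N\le11e^\eta\sum_ts_t\le44e\,b\,(\mathrm{OPT}_{\rm off}+1),$$
and $44e<120$. $\square$

### B.3 Proof of Proposition 4.3

*(Construction).* Define $g_D:\mathcal H\to[0,1]$ recursively by $g_\emptyset=0$ and
$$r_D=\min_{h\in V(D)}\mathbf E_i\,g_{D_{-i}}(h),\qquad g_D(h)=\begin{cases}\mathbf E_i\,g_{D_{-i}}(h)-r_D,&h\in V(D),\\1,&h\notin V(D).\end{cases}$$
Let $\kappa=\eta-\ln2\ge\eta/4$ and $B=b+\kappa$. Store $G_h=\min\{E_h,b\}$, with independent $E_h\sim\mathrm{Exp}(1)$. Put
$$S_D(h)=G_h-Bg_D(h),\qquad M_D=\max_{h\in V(D)}S_D(h).$$
The learner returns a valid maximizer with probability $\frac12$, and a uniform element of $V(D)$ otherwise. A deletion leaving $D'$ keeps $h$ if $S_{D'}(h)>M_{D'}-\kappa$, and otherwise switches to a valid maximizer.

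*(Correctness).* Some valid model has $g_D=0$, so $M_D\ge0$. An invalid model has score at most $-\kappa$ and is never kept.

Fix the requests, $t\ge1$ and $h\in V(D_t)$, and condition on $G_g$ for $g\ne h$. There is a threshold $x\in[-\infty,\infty)$ such that $h$ is the unique maximizer exactly when $G_h>x$, and $h_t=h$ requires $G_h>x-\kappa$. Considering $x<b$ and $x\ge b$ separately,
$$\Pr[G_h>x-\kappa]\le e^\kappa\big(\Pr[G_h>x]+e^{-b}\big).$$
Since $e^{-b}\le1/|V(D_t)|$, averaging gives $\Pr[h_t=h]\le2e^\kappa\Pr[A(D_t)=h]$, and $2e^\kappa=e^\eta$.

*(Retrainings).* Every valid online sequence $(h'_t)$ satisfies
$$\mathbf E\,g_{t+1}(h'_t)=\mathbf E\,g_t(h'_t)+\mathbf E\,r_t.\tag{3}$$
Also $g_{t+1}(h'_t)\le g_{t+1}(h'_{t+1})+\mathbf 1[h'_{t+1}\ne h'_t]$. Telescoping for an optimal online rule gives $\sum_t\mathbf E\,r_t\le\mathrm{OPT}_{\rm on}+1$.

Now apply (3) to our scheme. A deletion lowers the expected score of the current model by $B\,\mathbf E r_t$, and each switch raises the score by at least $\kappa$. Scores lie in $[-B,b]$, so
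$$\kappa N\le b+B+B(\mathrm{OPT}_{\rm on}+1)\le B(\mathrm{OPT}_{\rm on}+3).$$
Finally, $B/\kappa\le1+4b/\eta$. $\square$

### B.4 Proof of Theorem 4.4

Draw the $n$ records independently and uniformly from $\{\pm d^{-1/2}\}^d$. It suffices to bound $N$ on average over this draw. Put $\rho=\epsilon n\ge1$ and $L=\rho^2/d$. Our goal is
$$N=\Omega\big(m\min\{1,\ L^{-1/2},\ (\eta L)^{-1}\}\big).$$

Fix a window $[t,t+\tau]\subseteq[0,m]$ with $\tau\ge1$, and let $p=\Pr[h_{t+\tau}\ne h_t]$. Let $\nu=n-t$, let $\Delta$ be the sum of the $\tau$ records deleted in the window, and let $s$ be the sum of $D_{t+\tau}$. Our test statistic is
$$Y(h)=\langle\nu h-s,\ \Delta\rangle.$$

For the old model, $Y(h_t)=X+W$, where
$$X=\langle f,\Delta\rangle,\qquad f=\nu\,(h_t-\mu(D_t)),\qquad W=\|\Delta\|^2.$$
Validity gives $\|f\|\le\rho$. We have $\mathbf EW=\tau$ and $\mathrm{Var}\,W=2\tau(\tau-1)/d\le2\tau^2$, so Cantelli's inequality gives
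$$\Pr[W\ge\tau/2]\ge1/9.\tag{4}$$

For a fresh model $h^\circ\sim A(D_{t+\tau})$, the vector $\Delta$ is symmetric and independent of $(h^\circ,s)$. Given the data and the requests, the law of $h_{t+\tau}$ is at most $e^\eta$ times that of $h^\circ$. In particular, the two laws are within TV distance $1-e^{-\eta}\le\eta$.

The error $f$ may depend on the records that are about to be deleted. The next lemma shows that this dependence is negligible.

**Lemma B.4.** *If $c$ is small enough, then every 1-Lipschitz $\psi:\mathbf R\to\mathbf R$ satisfies*
$$\mathbf E\psi(X)\le\sup_{\|v\|\le\rho}\mathbf E\psi(\langle v,\Delta\rangle)+\tau/1000.$$

*Proof.* Extend the requests to a random ordering of all records. After position $t$, form $K=\lfloor\nu/\tau\rfloor\ge n/(2\tau)$ consecutive blocks of $\tau$ records, with sums $\Delta_1=\Delta,\dots,\Delta_K$. Given the data, the first $t$ requests and $h_t$, the remaining order is uniform. So all pairs $(f,\Delta_j)$ have the same law, and
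$$\mathbf E\psi(X)\le\mathbf E\sup_{\|v\|\le\rho}\frac1K\sum_j\psi(\langle v,\Delta_j\rangle).$$
Unconditionally, the $\Delta_j$ are i.i.d. Let $\varsigma_j$ be independent uniform signs. The symmetrization and contraction inequalities [20, Lemmas 26.2 and 26.9] state that the right side exceeds $\sup_v\mathbf E\psi(\langle v,\Delta\rangle)$ by at most
$$\frac2K\,\mathbf E\sup_{\|v\|\le\rho}\sum_j\varsigma_j\langle v,\Delta_j\rangle.$$
This is at most $2\rho\sqrt{\tau/K}\le3\epsilon\sqrt n\,\tau\le3c\tau$. $\square$

Put $u=\sqrt{\tau L}$. Since $\mathbf E\langle v,\Delta\rangle^2=\tau\|v\|^2/d$, taking $\psi=|\cdot|$ gives
$$\mathbf E|X|\le u+\tau/1000.\tag{5}$$

**Lemma B.5 (Short windows).** *If $\tau\le L$, then $p\ge c_1\sqrt{\tau/L}-\eta$, where $c_1=1/3000$.*

*Proof.* Here $\tau\le u$, so (5) gives $\Pr[|X|>36u]\le1/18$. By (4), the event $\{|X|\le36u,\ W\ge\tau/2\}$ has probability at least $1/18$.

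Let $\phi$ clip its argument to $[-37u,37u]$. Then $\phi(X+W)-\phi(X)$ is always nonnegative, and is at least $\tau/2$ on that event. Since $\phi$ is odd, Lemma B.4 with $\psi=-\phi$ gives $\mathbf E\phi(X)\ge-\tau/1000$. Therefore
$$\mathbf E\phi(Y(h_t))\ge\tau/36-\tau/1000\ge\tau/40.$$
On the other hand, $\mathbf E\phi(Y(h^\circ))=0$ by symmetry. Passing through $h_{t+\tau}$, these two expectations differ by at most $74u(p+\eta)$. Rearranging proves the lemma. $\square$

**Lemma B.6 (Long windows).** *Let $C=10^6$ and $\tau=\lceil C(1+\eta)L\rceil$. If $c$ is small enough, then $\tau\le m$ and $p\ge0.08$.*

*Proof.* Since $\eta\le d$ and $\rho\ge1$, we have $\tau\le3C\rho^2\le3Cc^2n\le m$. Also $u\le\tau/1000$, so (5) gives $\Pr[|X|>\tau/4]\le0.008$. With (4),
$$\Pr[Y(h_t)\ge\tau/4]\ge0.1.$$

Let $\mu'=\mu(D_{t+\tau})$, so that $\nu h^\circ-s=\nu(h^\circ-\mu')+\tau\mu'$. Let $G$ be the event $\tau\|\mu'\|\le\rho$, which depends only on the data and the requests. Since $\mathbf E\|\mu'\|^2\le2/n$,
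$$\Pr[G^c]\le\frac{2\tau^2}{n\rho^2}\le18C^2c^2\le0.01.$$
On $G$ we have $\|\nu h^\circ-s\|\le2\rho$. Hoeffding's inequality, applied given $(h^\circ,s)$, yields $\Pr[G,\ Y(h^\circ)\ge\tau/4]\le e^{-\tau/(128L)}$. Hence
$$\Pr[Y(h_{t+\tau})\ge\tau/4]\le0.01+e^{\eta-C(1+\eta)/128}\le0.02.$$
Comparing with the bound for $h_t$ gives $p\ge0.08$. $\square$

*Proof of Theorem 4.4.* For $\tau\le m$, the stream contains at least $m/(2\tau)$ non-overlapping windows of length $\tau$.

Suppose first that $L\ge1$ and $\eta\le c_1/4$. Take $\tau=\max\{1,\lceil4\eta^2L/c_1^2\rceil\}$, so that $\tau\le\lceil L/4\rceil\le L\le m$. Lemma B.5 gives $p\ge\frac{c_1}2\sqrt{\tau/L}$ in every window. Hence
$$N\ge\frac{c_1m}{4\sqrt{\tau L}}=\Omega\big(m\min\{L^{-1/2},(\eta L)^{-1}\}\big).$$

Otherwise, Lemma B.6 gives $N=\Omega(m\min\{1,((1+\eta)L)^{-1}\})$. Because $L<1$ or $\eta>c_1/4$, this is $\Omega(m\min\{1,(\eta L)^{-1}\})$. $\square$

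### B.5 Proof of Corollary 4.4.1

Take a maximal $\epsilon/2$-separated subset of the unit ball. By a volume comparison, at most $25^d$ of its points lie within $6\epsilon$ of any one of them, counting that point itself. Color the points greedily with $25^d$ colors so that points within $6\epsilon$ receive different colors. Let $\mathcal H$ be the set of colors, and let $V(D)$ consist of the colors of points within $\epsilon$ of $\mu(D)$. Then $b\le4d$.

Given $D$, a valid color names a unique point within $\epsilon$ of $\mu(D)$. Each of the first $m$ deletions moves the mean by at most $4/n\le4\epsilon$, so the named point changes exactly when the color does. A scheme for this task therefore yields an $\epsilon$-centroid scheme with the same leakage and the same $N$, and Theorem 4.4 applies to it.

To bound $\mathrm{OPT}_{\rm on}$, start at a net point $h$ within $\epsilon/2$ of the mean, and move to another such point whenever the distance exceeds $\epsilon$. Deleting $x_i$ changes the mean by $(\mu(D)-x_i)/(|D|-1)$. This increment has mean zero and second moment at most $4/n^2$. So $\|h-\mu\|^2$ starts at no more than $\epsilon^2/4$, gains at most $4/n^2$ per request in expectation, and loses at least $3\epsilon^2/4$ at each move. Since $m/(\epsilon n)^2\ge1$ for small $c$,
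$$\mathrm{OPT}_{\rm on}\le\frac{16m}{3(\epsilon n)^2}+\frac13\le\frac{6m}{(\epsilon n)^2}.$$
Substituting into Theorem 4.1, Theorem 4.2 and Proposition 4.3, and using $N\le m$, matches Theorem 4.4. $\square$

### B.6 Proofs of Theorem 5.1 and Corollary 5.1.1

*Proof of Theorem 5.1 (Correctness).* After every update, $|y_j+\theta_j-z_j|\le\frac12+w$ for all $j$. This gives the accuracy claim.

The logarithm of the density of $\theta_j$ is 1-Lipschitz. Dilating a unit interval about its center by the factor $1+2w$ moves each point by at most $w$. It therefore multiplies the probability of the interval by at most $(1+2w)e^w\le e^{3w}$.

Fix the requests, a time $t$ and a vector $z\in\mathbf Z^q$. Together, $z$ and $D_t$ determine every query and every $y_j$. If the stored vector equals $z$, then the $q$ independent events $|y_j+\theta_j-z_j|\le\frac12+w$ all hold. Up to a null set, fresh training returns $z$ exactly when the same events hold with $w=0$. The ratio of probabilities is thus at most $e^{3wq}=e^\eta$.

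*(Retrainings).* Define
$$\Phi_j=(y_j+\theta_j-z_j)^2-\mathrm{dist}(y_j+\theta_j,\mathbf Z)^2\ge0.$$
It equals zero whenever $z_j$ has just been computed.

Consider the update of $y_j$ at a request, before any rerun. Given the past and the dithers, the increment has mean zero and variance at most $\frac14(\epsilon n/2)^{-2}=(\epsilon n)^{-2}$. The first term of $\Phi_j$ gains at most this much in expectation.

A rerun starts at the first violated index, so the whole history of $y_j$ depends only on the requests and on $\theta_1,\dots,\theta_{j-1}$. Since $\theta_j$ is independent of these and uniform modulo $1$, the second term has mean $1/12$ both before and after the update.

If $x=|y_j+\theta_j-z_j|>\frac12+w$, then $\Phi_j\ge x^2-(1-x)^2>2w$. A rerun resets one such $\Phi_j$ to zero and increases no other. Hence $2w$ times the expected number of reruns is at most $qm/(\epsilon n)^2$. $\square$

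*Proof of Corollary 5.1.1.* Give each record $k$ independent exponential clocks, which are discarded when the record is deleted. In round $l$ of $k$-means++, choose the record that minimizes its $l$-th clock divided by its sampling weight, using equal weights if all weights vanish. This produces the $k$-means++ distribution.

The seeds change only when one of them is deleted, which has probability at most $2k/n$ per request. In that case we rerun everything with the same clocks and dithers. The seeds therefore always equal those of fresh training with the same clocks, and they are independent of the dithers. The proof of Theorem 5.1 applies conditionally on the clocks, since the additional reruns only reset potentials to zero.

With $k,T,d,\eta$ fixed, verification takes time $O(1)$ and a rerun takes time $O(n)$. The expected total time is
$$O\big(n+m+m/(\epsilon^2n)\big)=O\big(n+n^{\alpha+2\beta-1}\big),$$
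which is $O(n)$ when $\alpha\le2(1-\beta)$. $\square$
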